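\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fbar}{\bar F}
\newcommand{\Gbar}{\bar G}
\newcommand{\Fhat}{\widehat F}
\newcommand{\Ghat}{\widehat G}
\newcommand{\Rhat}{\widehat R}
\newcommand{\lhat}{\widehat\ell}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\Rlow}{\underline R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Bayesian Density-Density Regression\\ over All Measurable Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

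\begin{abstract}
Bayesian density-density regression (DDR) links two multivariate random distributions through a regression map and a sliced Wasserstein generalized likelihood. Its posterior is known to be consistent for compact parametric families of maps. We determine when the family can be left unrestricted. The answer depends only on the set function $A\mapsto F(A)$, where $F$ is the random predictor distribution, viewed as a measure with values in $L^2$. For bounded measurable maps, the posterior is consistent in risk under every prior and every response if and only if this measure has relatively compact range. That is the case whenever the predictors have densities. The posterior satisfies a root-$N$ oracle inequality if and only if the measure has finite variation $\Lambda$, and $\Lambda/\sqrt N$ is the minimax order. No smoothness, monotonicity or sieve is required. Our consistency theorem also covers unbounded maps, finite samples from each distribution, and finitely many projections. It applies to horseshoe and Gaussian process priors.
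\end{abstract}

\section{Introduction}
\label{sec:intro}

We give a nonparametric theory for the Bayesian regression of one multivariate distribution on another. The method we study is the density-density regression (DDR) of \citet{nguyen2025}. It fits a response distribution $G_i$ by the push-forward $f\sharp F_i$ of a predictor distribution $F_i$, and it updates a prior on $f$ through the sliced Wasserstein loss, in the generalized Bayes sense of \citet{bissiri2016}.

Theorem~1 of \citet{nguyen2025} shows that this posterior is consistent when $f=f_\phi$ depends continuously on a parameter in a compact set, second moments are uniformly bounded, and the risk has a well-separated minimizer in the support of the prior. That paper leaves nonparametric priors to future work. Compactness also excludes the horseshoe prior used in its applications. The strongest later result that we know is due to \citet{nguyen2026}. It allows several predictors, several minimizers, and distributions observed through samples. It keeps the compact parametric family, and it assumes compact supports. Neither paper gives a contraction rate.

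Nonparametric results for related models restrict the map, to monotone functions in one dimension \citep{ghodrati2022} or to optimal transport maps in higher dimensions \citep{ghodrati2023}. General theorems for misspecified and generalized posteriors \citep{kleijn2006,miller2021,syring2023,mildner2026} rest on conditions on entropy, exponential moments, or deviations of the empirical risk. These have to be verified for each model.

We show that in DDR the predictors can do the work usually done by a restriction on the maps. The reason is that the loss sees $f$ only through the probabilities that $F_i$ gives to level sets of $f$. Our results are as follows.

First, we prove posterior consistency under one total boundedness condition on the fitted distributions (Theorem~\ref{thm:consistency}). The result contains the theorem of \citet{nguyen2025}, and the consistency theorems of \citet{nguyen2026} for one predictor and squared loss. When the predictors have densities, the condition holds for the class of \emph{all} measurable maps.

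Second, we prove that the condition is necessary for a guarantee that covers all priors and responses (Theorem~\ref{thm:converse}). This identifies the laws of $F$ under which every prior on bounded maps is consistent (Corollary~\ref{cor:design}). They include laws for which the uniform law of large numbers, on which the earlier DDR proofs rely, is false.

Third, we prove a finite-sample oracle inequality for arbitrary priors on bounded measurable maps. Its remainder is of order $\Lambda/\sqrt N$, where $\Lambda$ is an explicit functional of the law of $F$. For every law of $F$ the remainder is sharp up to a factor depending only on the response dimension (Theorem~\ref{thm:rate}). No other method has a better worst-case order, even without noise (Theorem~\ref{thm:minimax}).

Several ideas in the proofs are classical. The covering argument for the numerator of the posterior goes back to \citet{schwartz1965} and \citet{barron1999}. Our counterexample uses the fact that a mixture of poor hypotheses can outperform the best single one, as do \citet{grunwald2007} and \citet{grunwald2017}. The passage from deviation bounds to an oracle inequality is the usual PAC-Bayes argument \citep{zhang2006,alquier2024}. When $F$ is a random point mass, $\Lambda<\infty$ becomes the Borisov--Durst condition for the class of all sets to be Donsker \citep{dudley2014}. The step specific to DDR is Lemma~\ref{lem:uniform}, which reduces the sliced Wasserstein loss of an arbitrary map to a linear problem about sets. It starts from a one-dimensional formula that can be found in \citet{bobkov2019}.

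Section~\ref{sec:background} collects facts about the sliced Wasserstein distance. Section~\ref{sec:main} states the model and the main results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} discusses limitations. Proofs are in the Supplementary Materials.

We write $|\cdot|$ for the Euclidean norm, $e_1,e_2$ for the first two coordinate vectors, and $\mu(h)=\int h\dd\mu$. The closed ball of radius $M$ in $\R^d$ is $\BB_M$. The projection onto it is $\tau_M$, and $\tau_Mf$ means $\tau_M\circ f$. Finally, $t_M(y)=|y|^2\one\{|y|>M\}$.

\section{Background on Sliced Wasserstein Distance}
\label{sec:background}

For distributions $\mu,\nu$ on $\R^d$, the squared Wasserstein distance $W_2^2(\mu,\nu)$ is the infimum of $\E|U-Y|^2$ over couplings $(U,Y)$ of $\mu$ and $\nu$. For measurable $g$, every coupling of $g\sharp\mu$ and $g\sharp\nu$ lifts to a coupling of $\mu$ and $\nu$. Hence
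\begin{equation}
\label{eq:lift}
W_2^2(g\sharp\mu,g\sharp\nu)=\inf_{U\sim\mu,\,Y\sim\nu}\E|g(U)-g(Y)|^2 .
\end{equation}
On the real line, $W_2^2(\mu,\nu)=\int_0^1(Q_\mu-Q_\nu)^2$, where $Q_\mu$ is the quantile function of $\mu$.

For a probability measure $\varsigma$ on the unit sphere, let
\[
SW_{2,\varsigma}^2(\mu,\nu)=\int W_2^2(\theta\sharp\mu,\theta\sharp\nu)\,\varsigma(\mathrm d\theta),
\]
where $\theta$ also denotes the map $y\mapsto\theta^\top y$. Each $SW_{2,\varsigma}$ satisfies the triangle inequality and is at most $W_2$. The uniform measure $\sigma$ gives the sliced Wasserstein distance $SW_2$ \citep{rabin2012}. Since $\int\theta\theta^\top\dd\sigma=I/d$,
\begin{equation}
\label{eq:moments}
SW_2^2(\mu,\delta_y)=\frac1d\int|u-y|^2\mu(\mathrm du),\qquad
SW_2^2(\mu,\nu)\ge\frac1d\Big|\int u\,(\mu-\nu)(\mathrm du)\Big|^2 .
\end{equation}
For the same reason, if $\mu$ and $\nu$ are supported on two points $\{0,y\}$, then
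\begin{equation}
\label{eq:twopoint}
SW_2^2(\mu,\nu)=\frac{|y|^2}{d}\,\big|\mu(\{y\})-\nu(\{y\})\big| .
\end{equation}

\section{Nonparametric Bayesian Density-Density Regression}
\label{sec:main}

\subsection{Generalized Posterior}

Let $(F,G),(F_1,G_1),(F_2,G_2),\ldots$ be i.i.d.\ with law $P$. Here $F$ is a distribution on $\R^{d_1}$ and $G$ is a distribution on $\R^d$, with $d\ge2$. We call the law of $F$ the \emph{design} and the conditional law of $G$ given $F$ the \emph{response}. Put $\Fbar=\E F$, $\Gbar=\E G$ and $\|f\|^2=\Fbar(|f|^2)$.

A \emph{model} is a family of maps $f_\phi:\R^{d_1}\to\R^d$, indexed by an arbitrary measurable space $\Phi$, such that $f_\phi(x)$ is jointly measurable. It is \emph{bounded} if $\sup_{\phi,x}|f_\phi(x)|<\infty$. It is \emph{uniformly square integrable} if $\sup_\phi\Fbar(t_M\circ f_\phi)\to0$ as $M\to\infty$.

In practice $F_i$ and $G_i$ are replaced by empirical distributions $\Fhat_i$ and $\Ghat_i$. Each is based on a nonrandom number, at least $m_N$, of draws that are i.i.d.\ given $(F_i,G_i)$. Different units $i$ are independent, but the two samples of one unit may be dependent. The value $m_N=\infty$ means exact observation. The measure $\sigma$ is replaced by a probability measure $\sigma_N$, and $\omega_N$ denotes the 1-Wasserstein distance between the two. We treat $\sigma_N$ as nonrandom. Monte Carlo directions taken from one i.i.d.\ sequence, independent of the data, are covered by conditioning on that sequence.

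Define the losses
\[
\ell_i(f)=SW_2^2(f\sharp F_i,G_i),\qquad \lhat_i(f)=SW_{2,\sigma_N}^2(f\sharp\Fhat_i,\Ghat_i),
\]
their averages $R_N(f)$ and $\Rhat_N(f)$ over $i\le N$, and the risk $R(f)=\E\ell_1(f)$. We abbreviate $R(f_\phi)$ to $R(\phi)$, and similarly for the other quantities. For a prior $\pi$ on $\Phi$ and $w>0$, the exact and the computed posterior are
\[
\pi_N(\mathrm d\phi)\propto e^{-wNR_N(\phi)}\pi(\mathrm d\phi),\qquad
\pihat_N(\mathrm d\phi)\propto e^{-wN\Rhat_N(\phi)}\pi(\mathrm d\phi).
\]
The first is the special case $m_N=\infty$, $\sigma_N=\sigma$ of the second. We write $R_\pi(S)$ for the $\pi$-essential infimum of $R$ over $S\subset\Phi$, and $R_\pi=R_\pi(\Phi)$.

We compare maps through the distributions they fit, using the pseudometric
\[
\rho(f,g)=\big\{\E\, SW_2^2(f\sharp F,g\sharp F)\big\}^{1/2}.
\]
For $f,g\in L^2(\Fbar)$, the triangle inequality and \eqref{eq:moments} give
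\begin{equation}
\label{eq:rho}
\big|\sqrt{R(f)}-\sqrt{R(g)}\big|\le\rho(f,g)\le\|f-g\|,\qquad \rho(f,0)=\|f\|/\sqrt d .
\end{equation}
When $\Gbar$ has a finite second moment, a set of maps therefore has bounded risk exactly when it is bounded in $L^2(\Fbar)$.

\subsection{Posterior Consistency}

\begin{assumption}[Finite risk]
\label{as:risk}
$\Gbar$ has a finite second moment, and $R_\pi<\infty$.
\end{assumption}

\begin{assumption}[Sampling]
\label{as:sampling}
$m_N\to\infty$ and $\omega_N\to0$, at any speed.
\end{assumption}

\begin{assumption}[Totally bounded fits]
\label{as:fits}
For every $M>0$, the set $\{\tau_Mf_\phi:\phi\in\Phi\}$ is totally bounded under $\rho$.
\end{assumption}

We use the word \emph{eventually} in the following sense. If $m_N=\infty$ for all $N$, or if the model and the support of $\Gbar$ are bounded, it means almost surely for all large $N$. Otherwise it means with probability tending to one. Limits of random sequences are almost sure in the first case and in probability in the second. To cover unbounded maps, define for $S\subset\Phi$
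\[
\Rlow(S)=\liminf_{M\to\infty}\ \inf_{\phi\in S}R(\tau_Mf_\phi).
\]

\begin{theorem}
\label{thm:consistency}
Let Assumptions~\ref{as:risk}--\ref{as:fits} hold, let $w>0$, and let $S\subset\Phi$ be measurable. For every $r<\Rlow(S)$,
\begin{equation}
\label{eq:upper}
\pihat_N(S)\le\exp\{-wN(r-R_\pi)\}\quad\text{eventually}.
\end{equation}
If the model is uniformly square integrable, then $\Rlow(S)=\inf_SR$, and for $\pi(S)>0$,
\begin{equation}
\label{eq:exact}
\frac1N\log\pihat_N(S)\longrightarrow-w\{R_\pi(S)-R_\pi\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:consistency}. The reach of the theorem comes from the next proposition. Call a design \emph{compact} if the set of random variables
\[
\{F(A):A\subset\R^{d_1}\text{ Borel}\}
\]
is totally bounded in $L^2(P)$. Since these variables lie in $[0,1]$, using $L^1(P)$ gives the same notion. The term does not refer to the support of $F$. Every design in which $F$ has a density is compact (Proposition~\ref{prop:designs}).

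\begin{proposition}
\label{prop:fits}
Assumption~\ref{as:fits} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The model is relatively compact in $L^2(\Fbar)$.
\item[(b)] The model lies in a finite-dimensional vector space of maps.
\item[(c)] The design is compact, and the model is arbitrary.
\end{enumerate}
\end{proposition}

Case (a) recovers the earlier results. Under the assumptions of \citet{nguyen2025}, the map $\phi\mapsto f_\phi$ is continuous from a compact set into $L^2(\Fbar)$. The model is then compact and hence uniformly square integrable. Prior positivity at the minimizer $\phi_0$ gives $R_\pi=R(\phi_0)$. Identifiability gives $\inf_SR>R(\phi_0)$ for $S=\{|\phi-\phi_0|\ge\epsilon\}$, so $\pi_N(S)\to0$ almost surely. The same argument, with the set of minimizers in place of $\phi_0$, gives Theorems~2 and~3 of \citet{nguyen2026} for one predictor and squared loss.

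If Assumption~\ref{as:fits} fails, the posterior can discard even an intercept-only map that beats all its competitors and carries half of the prior mass.

\begin{theorem}
\label{thm:converse}
Fix a design, $w>0$, and a uniformly square integrable model that violates Assumption~\ref{as:fits}. There are maps $f_1,f_2,\ldots$ in the model, a constant map $f_0$, a prior on $\{f_0,f_1,\ldots\}$, and a response with $\Gbar$ finitely supported, such that
\[
R(f_0)<\inf_{k\ge1}R(f_k),\qquad \pi(\{f_0\})=\tfrac12,\qquad \pi_N(\{f_0\})\to0\ \text{ almost surely}.
\]
\end{theorem}

\begin{corollary}
\label{cor:design}
For any design and any $w>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The design is compact.
\item[(ii)] For every bounded model, every prior, every response such that $\Gbar$ has a finite second moment, and every $\epsilon>0$, we have $\pi_N(R\ge R_\pi+\epsilon)\to0$ almost surely.
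\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:converse}.

\subsection{Posterior Contraction Rate}

The rate is governed by the variation of the $L^2(P)$-valued measure $A\mapsto F(A)$,
\[
\Lambda=\sup_{\mathcal C}\sum_{C\in\mathcal C}\big\{\E F(C)^2\big\}^{1/2}\in[1,\infty],
\]
where $\mathcal C$ ranges over finite Borel partitions of $\R^{d_1}$. For example, $\Lambda\le\sqrt K$ if $F$ has a density bounded by $K$ on the unit cube. The prior enters through
\[
R_{\pi,N}=\inf_q\Big\{\int R\dd q+\frac{\KL(q\,\|\,\pi)}{wN}\Big\},
\]
where $q$ ranges over probability measures on $\Phi$. Taking $q$ to be a normalized restriction of $\pi$ shows that $R_{\pi,N}\le R_\pi+2\epsilon$ whenever $\pi(R\le R_\pi+\epsilon)\ge e^{-wN\epsilon}$.

\begin{theorem}
\label{thm:rate}
Fix a design, $B>0$ and $w>0$. Consider models with $|f_\phi|\le B$ and responses supported in $\BB_B$.
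\begin{enumerate}
\item[(a)] For every such model and response, every prior, and every $N$,
\begin{equation}
\label{eq:oracle}
\E\int R\dd\pihat_N\le R_{\pi,N}+\frac{8B^2\Lambda}{\sqrt N}
+16B^2\Big(\frac1{\sqrt{m_N}}+\omega_N\Big)+\frac{32wB^4}{m_N}.
\end{equation}
\item[(b)] Let $\mathcal E_N$ be the supremum of $\E\int R\dd\pi_N-R_{\pi,N}$ over all such models and responses and all priors. Then
\[
\frac{B^2\Lambda}{10d}\le\liminf_{N\to\infty}\sqrt N\,\mathcal E_N\le\sup_N\sqrt N\,\mathcal E_N\le8B^2\Lambda .
\]
In particular, $\mathcal E_N=\mathcal O(N^{-1/2})$ if and only if $\Lambda<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. If the right side of \eqref{eq:oracle} equals $R_\pi+\epsilon_N$, Markov's inequality gives $\E\,\pihat_N(R>R_\pi+K\epsilon_N)\le1/K$. Thus $\epsilon_N$ is a contraction rate for the excess risk. It contains no entropy term for the model, and the model need not be correctly specified.

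Part (b) concerns the posterior. The next result applies to every method.

\begin{theorem}
\label{thm:minimax}
For all integers $1\le D\le N$ there is a design with densities on $[0,1]^{d_1}$ and $\Lambda=\sqrt{2D}$ that has the following property. Suppose that $G=f_0\sharp F$ exactly, with $|f_0|\le B$. Then every distribution-valued prediction $\widetilde G$ based on $(F_i,G_i)_{i\le N}$ and $F$ satisfies
\[
\sup_{f_0}\E\,SW_2^2(\widetilde G,G)\ge\frac{B^2\Lambda}{1400\,d\sqrt N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The exact posterior attains this order. Suppose $\Lambda<\infty$. Then \eqref{eq:oracle} rules out the conclusion of Theorem~\ref{thm:converse}, so the class of all maps bounded by $B$ is totally bounded under $\rho$. For any prior with full $L^2(\Fbar)$-support on this class, it follows that $p(\epsilon)=\inf_f\pi\{\rho(f_\phi,f)\le\epsilon\}$ is positive. By \eqref{eq:rho},
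\[
R_{\pi,N}\le\inf_{|f|\le B}R(f)+4B\epsilon+\frac{\log\{1/p(\epsilon)\}}{wN}.
\]
Take $\epsilon=B/(8\sqrt N)$, and take $w$ large enough, depending on $N$, the design and the prior. For every response supported in $\BB_B$, the expected posterior risk then exceeds that of the best measurable map into $\BB_B$ by at most $9B^2\Lambda/\sqrt N$.

\section{Examples}
\label{sec:examples}

The results of this section are proved in Appendix~\ref{app:examples}.

\subsection{Predictor Designs}

\begin{proposition}
\label{prop:designs}
\begin{enumerate}
\item[(a)] Suppose that $F$ almost surely has a density $p_F$ with respect to a fixed sigma-finite measure $\nu$. Then the design is compact, and $\Lambda\le\int\{\E p_F(x)^2\}^{1/2}\nu(\mathrm dx)$.
\item[(b)] Let $F$ be uniform on a circle of radius one whose center is uniform on $[0,1]^2$. This design is compact. However, $\Lambda=\infty$, and for $G=\delta_0$ we have $\sup_{|f|\le1}\{R(f)-R_N(f)\}\ge1/d$ for every $N$.
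\item[(c)] Suppose that $\Fbar$ has no atoms. For fixed $m$, the design given by the empirical distribution of $m$ draws from $F$ is not compact.
\end{enumerate}
\end{proposition}

Part (a) covers continuous data and count data, such as single-cell read counts. Part (b) shows that every prior can be consistent although the uniform law of large numbers fails. Part (c) and Corollary~\ref{cor:design} show that with $m$ fixed, a posterior can miss even the minimizer of the risk defined from the samples.

\subsection{Linear Maps with Shrinkage Priors}

\begin{corollary}
\label{cor:linear}
Let $f_\phi=\sum_{j=1}^p\phi_jg_j$ for $\phi\in\R^p$, with $g_1,\ldots,g_p$ linearly independent in $L^2(\Fbar)$. Let $\pi$ have full support, and let Assumptions~\ref{as:risk} and~\ref{as:sampling} hold. Then the set $\Phi_0$ of minimizers of $R$ is nonempty and compact. For every $\epsilon>0$ there is $c>0$ such that $\pihat_N\{\operatorname{dist}(\phi,\Phi_0)\ge\epsilon\}\le e^{-cN}$ eventually.
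\end{corollary}

The design need not be compact here. The corollary applies to $f(x)=Ax+b$ with a horseshoe prior on $A$ and a normal prior on $b$, provided that $\Fbar$ has a finite, nonsingular covariance matrix. This is the model that \citet{nguyen2025} fit to data.

\subsection{Recovery of an Arbitrary Map}

Call a design \emph{complete} if $h\in L^2(\Fbar)$ and $F(h)=0$ almost surely imply $h=0$. Say that the response is \emph{centered at} $f_0\in L^2(\Fbar)$ if
\[
\E\big[Q_{\theta\sharp G}(u)\mid F\big]=Q_{\theta\sharp f_0\sharp F}(u)\quad\text{for almost all }(\theta,u).
\]
An example is $G=(af_0+\xi)\sharp F$, where $a\ge0$ and $\xi\in\R^d$ are square integrable and independent of $F$, with $\E a=1$ and $\E\xi=0$.

\begin{corollary}
\label{cor:recovery}
Let Assumptions~\ref{as:risk} and~\ref{as:sampling} hold. Suppose that the design is compact and complete, that the response is centered at $f_0$, and that $\pi(\|f_\phi-f_0\|<\delta)>0$ for all $\delta>0$. Then for every $\epsilon>0$ there is $c>0$ such that
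\[
\pihat_N\big\{\Fbar(|f_\phi-f_0|\wedge1)\ge\epsilon\big\}\le e^{-cN}\quad\text{eventually}.
\]
\end{corollary}

The support condition is the only requirement on the prior. It holds, for instance, for a centered Gaussian process in $L^2(\Fbar)$ whose reproducing kernel Hilbert space is dense. The map $f_0$ may be discontinuous and unbounded. The design $F=\mathcal N(\mu,\Sigma)$, with $\Sigma$ nonsingular and $\mu$ independent of $\Sigma$ with a positive density, is compact by Proposition~\ref{prop:designs}(a). It is complete because the normal location family is complete. This is the design from which the first simulation scenario of \citet{nguyen2025} draws its samples.

\section{Conclusion}
\label{sec:conclusion}

Two properties of the measure $A\mapsto F(A)$ decide how Bayesian DDR behaves over unrestricted maps. A relatively compact range is equivalent to consistency under all priors on bounded maps. Finite variation is equivalent to a root-$N$ oracle inequality.

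The results have limits. The rates require bounded maps and responses, and they concern the risk rather than the map itself. The upper and lower bounds differ by a factor of order $d$. We do not claim that the terms in $m_N$ and $\omega_N$ are sharp. The necessity statements concern guarantees over all priors and responses, so a particular prior may still do well under a noncompact design. Extending the theory to the barycentric model of \citet{nguyen2026} with several predictors remains open.

\newpage
\appendix
\begin{center}
\Large Supplementary Materials for ``Bayesian Density-Density Regression over All Measurable Maps''
\end{center}

\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:consistency} and Proposition~\ref{prop:fits}}
\label{app:consistency}

Given $B>0$, let $\lambda$ be the product of $\sigma$ and the uniform distribution on $[-B,B]$. For $z=(\theta,s)$, let $H_z=\{y:\theta^\top y\le s\}$.

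\begin{lemma}
\label{lem:representation}
There is a jointly measurable function $\psi_z(u,\nu)\in[0,1]$, $1$-Lipschitz in $u\in[0,1]$, such that for all distributions $\mu,\nu$ on $\BB_B$,
\[
SW_2^2(\mu,\nu)=8B^2\int\psi_z\big(\mu(H_z),\nu\big)\,\lambda(\mathrm dz).
\]
Moreover, $|SW_{2,\sigma_N}^2(\mu,\nu)-SW_2^2(\mu,\nu)|\le8B^2\omega_N$.
\end{lemma}

\begin{proof}
For $a,b\in[-B,B]$,
\[
(a-b)^2=2\iint_{-B\le s<t\le B}\big(\one\{a\le s,\,b>t\}+\one\{b\le s,\,a>t\}\big)\dd s\dd t .
\]
Let $U$ and $V$ be the distribution functions of $\theta\sharp\mu$ and $\theta\sharp\nu$. Under the quantile coupling, the two events have probabilities $(U(s)-V(t))_+$ and $(V(s)-U(t))_+$. Exchange the names of $s$ and $t$ in the second term. This gives $W_2^2(\theta\sharp\mu,\theta\sharp\nu)=4B\int_{-B}^B\psi_{(\theta,s)}(U(s),\nu)\dd s$, where
\[
\psi_{(\theta,s)}(u,\nu)=\frac1{2B}\Big\{\int_s^B(u-V(t))_+\dd t+\int_{-B}^s(V(t)-u)_+\dd t\Big\}.
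\]
Integrating over $\theta$ proves the first claim. For $|v|\le2B$, the function $\theta\mapsto(\theta^\top v)^2$ is $8B^2$-Lipschitz on the sphere. By \eqref{eq:lift}, so is $\theta\mapsto W_2^2(\theta\sharp\mu,\theta\sharp\nu)$. This proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:sampling}
Suppose that $|f|\le B$ and that $G$ is supported in $\BB_B$. Put $D_i=|\lhat_i(f)-\ell_i(f)|$ and $a_N=8B^2(m_N^{-1/2}+\omega_N)$. For $t>0$,
\[
\E D_i\le a_N,\qquad t^{-1}\log\E e^{tD_i}\le a_N+32tB^4/m_N .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:representation} to each of the two arguments of $SW_2$. With $A_z=f^{-1}(H_z)$,
\[
D_i\le8B^2\omega_N+8B^2\int\big\{|\Fhat_i(A_z)-F_i(A_z)|+|\Ghat_i(H_z)-G_i(H_z)|\big\}\lambda(\mathrm dz).
\]
Given $(F_i,G_i)$, each absolute value is the deviation $Z$ of a binomial proportion from its mean, with at least $m_N$ trials. Thus $\E Z\le1/(2\sqrt{m_N})$. The bounded differences inequality gives $\E e^{sZ}\le\exp\{s/(2\sqrt{m_N})+s^2/(8m_N)\}$ for $s>0$. The integral term is $16B^2$ times an average of such variables. Jensen's inequality with $s=16tB^2$ finishes the proof.
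\end{proof}

\begin{lemma}
\label{lem:clipping}
Let $\varsigma$ be a probability measure on the sphere, and let $\mu,\nu$ be distributions on $\R^d$, where $\nu$ has a finite second moment. Put $L=SW_{2,\varsigma}^2(\mu,\nu)$ and $L^M=SW_{2,\varsigma}^2(\tau_M\sharp\mu,\tau_M\sharp\nu)$.
\begin{enumerate}
\item[(a)] $|L-L^M|\le4\mu(t_M)+4\nu(t_M)$.
\item[(b)] If $M\ge1$ and $\int\theta\theta^\top\dd\varsigma\succeq I/(2d)$, then
\[
L^M\le(1+4d/M)L+\nu(g_M),\qquad g_M(y)=4t_{\sqrt M}(y)+4d|y|^2/M .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=\{\theta^\top(u-y)\}^2$ and $c^M=\{\theta^\top(\tau_Mu-\tau_My)\}^2$. These agree when $|u|\vee|y|\le M$, and both lie in $[0,4(|u|\vee|y|)^2]$. Hence $|c-c^M|\le4t_M(u)+4t_M(y)$, and (a) follows from \eqref{eq:lift}.

For (b), we first show that
\begin{equation}
\label{eq:pointwise}
c^M\le c+4t_{\sqrt M}(y)+|u|^2/M .
\end{equation}
If $|y|>M$, then $c^M\le4M^2\le4t_{\sqrt M}(y)$. If $|y|\le M$, then $\tau_Mu-y$ is a convex combination of $u-y$ and $-y$, and it equals $u-y$ when $|u|\le M$. Therefore
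\[
c^M\le c+|y|^2\one\{|u|>M\}\le c+t_{\sqrt M}(y)+M\one\{|u|>M\},
\]
which proves \eqref{eq:pointwise}. By \eqref{eq:lift}, $L^M\le L+4\nu(t_{\sqrt M})+\mu(|\cdot|^2)/M$. Finally,
\[
\mu(|\cdot|^2)\le2d\,SW_{2,\varsigma}^2(\mu,\delta_0)\le4d\{L+\nu(|\cdot|^2)\}.\qedhere
\]
\end{proof}

The error term in (b) does not involve $\mu$. This is why the prior needs no tail condition.

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
A superscript $M$ on a loss or a risk means that $f_\phi$ is replaced by $\tau_Mf_\phi$, and the response by its image under $\tau_M$. These losses lie in $[0,4M^2]$, and Lemma~\ref{lem:sampling} applies to them with $B=M$. Put $Z_N(S)=\int_Se^{-wN\Rhat_N}\dd\pi$.

We use the following law of large numbers. If $h\ge0$, $\Gbar(h)<\infty$ and $\eta>0$, then
\begin{equation}
\label{eq:lln}
\frac1N\sum_{i=1}^N\Ghat_i(h)\le\Gbar(h)+\eta\quad\text{eventually},
\end{equation}
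and likewise for $\Fhat_i$. Under exact observation this is the strong law. For bounded $h$ it holds almost surely for large $N$, by Hoeffding's inequality and the Borel--Cantelli lemma. Only bounded $h$ are needed when the model and the support of $\Gbar$ are bounded. In the remaining case, write $h=h\wedge K+(h-K)_+$, apply Markov's inequality to the second part, and let $K\to\infty$.

\emph{Step 1: lower bound.} Suppose that $\pi(S)>0$ and $R_\pi(S)<\infty$, and fix $\eta>0$. Let $\pi'$ be the normalized restriction of $\pi$ to $S'=S\cap\{R\le R_\pi(S)+\eta\}$. Put $h_M(x)=\int t_M(f_\phi(x))\pi'(\mathrm d\phi)$. Since $\|f_\phi\|$ is bounded on $S'$, dominated convergence gives an $M$ with $4\Fbar(h_M)+4\Gbar(t_M)\le\eta$. By Lemma~\ref{lem:clipping}(a) and \eqref{eq:lln},
\[
\int R^M\dd\pi'\le R_\pi(S)+2\eta,\qquad
\int\Rhat_N\dd\pi'\le\int\Rhat_N^M\dd\pi'+2\eta\quad\text{eventually}.
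\]
The variable $\int\Rhat_N^M\dd\pi'$ is an average of independent bounded terms. By Lemma~\ref{lem:sampling}, its mean tends to $\int R^M\dd\pi'$. By Hoeffding's inequality it is eventually at most $R_\pi(S)+3\eta$. Jensen's inequality now gives
\begin{equation}
\label{eq:Zlower}
Z_N(S)\ge\pi(S')\exp\{-wN(R_\pi(S)+5\eta)\}\quad\text{eventually}.
\end{equation}

\emph{Step 2: upper bound.} Let $S$ be nonempty and $r<\Rlow(S)$. Lemma~\ref{lem:clipping}(a) gives $|R^M(\phi)-R(\tau_Mf_\phi)|\le4\Gbar(t_M)$. Both $\Gbar(t_M)$ and $\Gbar(g_M)$ tend to zero. We can therefore fix $M\ge1$ and $\eta>0$ such that, with $\kappa=1+4d/M$,
\begin{equation}
\label{eq:choice}
\inf_SR^M-\Gbar(g_M)-4\eta\ge\kappa r .
\end{equation}
Put $v=w/\kappa$. Since $\int\theta\theta^\top\dd\sigma_N\to I/d$, Lemma~\ref{lem:clipping}(b) and \eqref{eq:lln} show that eventually, for all $\phi$ at once,
\begin{equation}
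\label{eq:minorant}
w\Rhat_N(\phi)\ge v\{\Rhat_N^M(\phi)-\Gbar(g_M)-\eta\}.
\end{equation}

Let $\delta>0$. By Assumption~\ref{as:fits}, $S$ splits into finitely many measurable sets $S_j$, with points $\phi_j\in S$ such that $\rho(\tau_Mf_\phi,\tau_Mf_{\phi_j})\le\delta$ on $S_j$. For $\phi\in S_j$, put $D_i(\phi)=|\lhat_i^M(\phi)-\ell_i^M(\phi_j)|$. The triangle inequality and Lemma~\ref{lem:sampling} give
\[
\E D_i(\phi)\le4M\delta+8M^2(m_N^{-1/2}+\omega_N).
\]
Also $0\le D_i\le4M^2$, and $e^{vx}\le1+ve^{4vM^2}x$ on this interval. For a small fixed $\delta$ and all large $N$, it follows that $\E e^{vD_i(\phi)}\le e^{v\eta}$ for all $i$ and all $\phi\in S$. By independence, Tonelli's theorem and Markov's inequality,
\[
\Prob\Big(\int_Se^{v\sum_iD_i(\phi)}\pi(\mathrm d\phi)>e^{2vN\eta}\Big)\le e^{-vN\eta},
\]
which is summable. The strong law at the finitely many points $\phi_j$ gives, eventually and for all $\phi\in S$,
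\[
\Rhat_N^M(\phi)\ge\inf_SR^M-\eta-\frac1N\sum_iD_i(\phi).
\]
Combining the last two displays with \eqref{eq:minorant} and \eqref{eq:choice}, we obtain
\begin{equation}
\label{eq:Zupper}
Z_N(S)\le\exp\big\{-vN\big(\inf_SR^M-\Gbar(g_M)-4\eta\big)\big\}\le e^{-wNr}\quad\text{eventually}.
\end{equation}

\emph{Step 3: conclusion.} We have $\pihat_N(S)=Z_N(S)/Z_N(\Phi)$. Apply \eqref{eq:Zupper} with some $r'\in(r,\Rlow(S))$, and apply \eqref{eq:Zlower} to $\Phi$ with $5\eta<r'-r$. This proves \eqref{eq:upper}.

If the model is uniformly square integrable, then $R$ is bounded and $\sup_\phi\|f_\phi-\tau_Mf_\phi\|\to0$. By \eqref{eq:rho}, $\Rlow(S)=\inf_SR$. After removing a $\pi$-null set from $S$, this infimum equals $R_\pi(S)$. Then \eqref{eq:Zlower} and \eqref{eq:Zupper} give $N^{-1}\log Z_N(S)\to-wR_\pi(S)$. The same holds for $\Phi$, and \eqref{eq:exact} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fits}]
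(a) The map $\tau_M$ is $1$-Lipschitz, so $\rho(\tau_Mf,\tau_Mg)\le\|f-g\|$.

(b) We claim that every sequence $f_k$ in a finite-dimensional space $V$ of maps, on any domain, has a subsequence along which $\tau_Mf_k$ converges pointwise. Bounded convergence and \eqref{eq:rho} then give the result. We use induction on $\dim V$, the case $\dim V=0$ being trivial. Fix a norm on $V$. If $f_k$ has a bounded subsequence, the claim is clear. Otherwise $\|f_k\|_V\to\infty$, and $f_k/\|f_k\|_V\to g\ne0$ along a subsequence. Wherever $g(x)\ne0$, we have $\tau_Mf_k(x)\to Mg(x)/|g(x)|$. The restrictions of the maps in $V$ to $\{g=0\}$ form a space of smaller dimension, to which the induction hypothesis applies.

(c) Partition $\BB_M$ into Borel sets $C_1,\ldots,C_J$ of diameter at most $\delta$. Couple two distributions on $\BB_M$ by matching as much mass as possible within each cell. For maps $f,g$ into $\BB_M$, this gives
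\[
\rho^2(f,g)\le\delta^2+2M^2\sum_{j=1}^J\E\big|F(f^{-1}C_j)-F(g^{-1}C_j)\big| .
\]
The vectors $(F(f^{-1}C_j))_{j\le J}$ form a totally bounded subset of $L^1(P)^J$. Hence finitely many $\rho$-balls of radius $2\delta$ cover all maps into $\BB_M$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:design}}
\label{app:converse}

\begin{lemma}
\label{lem:witness}
Under the hypotheses of Theorem~\ref{thm:converse}, there are maps $f_k$ in the model and a finitely supported distribution $\nu$ such that no subsequence of $SW_2(f_k\sharp F,\nu)$ converges in probability.
\end{lemma}

\begin{proof}
We first show that the model is not totally bounded under $\rho$. If it were, every sequence in it would have a subsequence with $\sum_k\rho(f_k,f_{k+1})<\infty$. Almost surely, the distributions $f_k\sharp F$ would then have bounded second moments, and their projections would converge for almost every $\theta$. By tightness and uniqueness of characteristic functions, $f_k\sharp F$ would converge weakly. Then $(\tau_Mf_k)\sharp F$ would converge in $W_2$, and by bounded convergence $\tau_Mf_k$ would be $\rho$-Cauchy. Assumption~\ref{as:fits} would hold, contrary to hypothesis.

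So there are $\delta>0$ and maps $f_k$ with $\rho(f_k,f_l)\ge8\delta$ for $k\ne l$. Choose $M$ with $\sup_k\|f_k-\tau_Mf_k\|\le\delta$. Choose finitely supported $\nu_1,\ldots,\nu_J$ that form a $\delta$-net, under $SW_2$, of the distributions on $\BB_M$. Put $a_{kj}=SW_2(f_k\sharp F,\nu_j)$. Then $\|\min_ja_{kj}\|_{L^2(P)}\le2\delta$, and
\[
SW_2(f_k\sharp F,f_l\sharp F)\le2\min_ja_{kj}+\sum_j|a_{kj}-a_{lj}| .
\]
Hence $\sum_j\|a_{kj}-a_{lj}\|_{L^2(P)}\ge4\delta$ for $k\ne l$. For some $j$, the sequence $(a_{kj})_k$ is therefore not totally bounded in $L^2(P)$. Pass to a subsequence that is uniformly separated in $L^2(P)$, and put $\nu=\nu_j$.

For each $M'$, the variable $a_{kj}$ is within $\|f_k-\tau_{M'}f_k\|$, in $L^2(P)$, of a variable bounded uniformly in $k$. Thus $(a_{kj}^2)_k$ is uniformly integrable. A subsequence converging in probability would converge in $L^2(P)$, which contradicts the separation.
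\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $f_k$ and $\nu$ from Lemma~\ref{lem:witness}. Independently of $F$, let $G=\nu$ with probability $1/4$ and $G=\delta_y$ with probability $3/4$. We identify a point of $\R^d$ with the corresponding constant map. By \eqref{eq:moments}, as $|y|\to\infty$,
\[
R(y)\sim\frac{|y|^2}{4d},\qquad \inf_kR(f_k)\ge\frac3{4d}\Big(|y|-\sup_k\|f_k\|\Big)^2 .
\]
Fix $y$ with $R(y)<\inf_kR(f_k)$. Put $u_k(F,G)=\exp\{-wSW_2^2(f_k\sharp F,G)\}$. Passing to a subsequence, we may assume that $R(f_k)\to r<\infty$ and that $u_k\to u$ weakly in $L^2(P)$, with $0\le u\le1$.

We claim that
\begin{equation}
\label{eq:gap}
\E\log u>-wr .
\end{equation}
Let $0<\eta<1$. Apply the inequality $(\sqrt t-1)^2\le t-1-\log t$ with $t=u_k/(u+\eta)$. Since $u+\eta\le2$,
\[
\tfrac12\E\big(\sqrt{u_k}-\sqrt{u+\eta}\big)^2\le\E\frac{u_k}{u+\eta}-1+wR(f_k)+\E\log(u+\eta).
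\]
By weak convergence, the upper limit of the right side is at most $wr+\E\log(u+\eta)$. Suppose that \eqref{eq:gap} fails. Letting $\eta\downarrow0$ then shows that $\sqrt{u_k}\to\sqrt u$ in $L^2(P)$. Along a subsequence, $SW_2^2(f_k\sharp F,G)$ converges almost surely, and the limit is finite by Fatou's lemma. The event $\{G=\nu\}$ is independent of $F$, so $SW_2(f_k\sharp F,\nu)$ converges almost surely along this subsequence. This contradicts Lemma~\ref{lem:witness} and proves \eqref{eq:gap}.

The risk of a constant map is a continuous, unbounded function of the constant, and $R(y)<r$. Hence there is a constant map $f_0$ with
\[
-w^{-1}\E\log u<R(f_0)<r .
\]
Discard finitely many $f_k$, so that $\inf_{k\ge1}R(f_k)>R(f_0)$.

Fix $N$. As $k\to\infty$, the products $U_{k,N}=\prod_{i\le N}u_k(F_i,G_i)$ converge weakly in $L^2(P^N)$ to $U_N=\prod_{i\le N}u(F_i,G_i)$. Indeed, they are bounded, and they converge when tested against product functions. By Mazur's lemma, convex combinations of the $U_{k,N}$ converge to $U_N$ in norm. By \eqref{eq:gap}, $U_N>0$ almost surely. So there is a finitely supported probability $q_N$ on $\{f_1,f_2,\ldots\}$ with
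\[
\Prob\Big(\sum_kq_N(\{f_k\})U_{k,N}<U_N/2\Big)\le N^{-2}.
\]
Define
\[
\pi=\frac12\delta_{f_0}+\frac12\sum_{N\ge1}\frac{q_N}{N(N+1)} .
\]
By the Borel--Cantelli lemma, almost surely for all large $N$,
\[
\frac{1-\pi_N(\{f_0\})}{\pi_N(\{f_0\})}\ge\frac{U_N\,e^{wNR_N(f_0)}}{2N(N+1)} .
\]
By the strong law, $N^{-1}$ times the logarithm of the right side tends to $\E\log u+wR(f_0)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Theorem~\ref{thm:consistency} and Proposition~\ref{prop:fits}(c) show that (i) implies (ii). If (i) fails, there are sets $A_k$ such that the variables $F(A_k)$ are uniformly separated in $L^1(P)$. By \eqref{eq:twopoint}, the maps $f_k=e_1\one_{A_k}$ satisfy $\rho^2(f_k,f_l)=\E|F(A_k)-F(A_l)|/d$. They form a bounded model that violates Assumption~\ref{as:fits}. Adding a constant map keeps it bounded, so (ii) fails by Theorem~\ref{thm:converse}.
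\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent uniform signs. We use two standard inequalities \citep[Lemmas~26.2 and~26.9]{shalev2014}. The first is symmetrization. For i.i.d.\ $X_i$, independent of the signs, and a finite class of bounded functions $g$,
\[
\E\max_g\sum_{i\le N}\{\E g(X_1)-g(X_i)\}\le2\,\E\max_g\sum_{i\le N}\varepsilon_ig(X_i).
\]
The second is contraction. For a finite set $T\subset\R^N$ and $1$-Lipschitz functions $\psi_i$,
\[
\E\max_{t\in T}\sum_{i\le N}\varepsilon_i\psi_i(t_i)\le\E\max_{t\in T}\sum_{i\le N}\varepsilon_it_i .
\]

\begin{lemma}[Uniform deviation over all measurable maps]
\label{lem:uniform}
Suppose that $G$ is supported in $\BB_B$. There is a random variable $\Xi_N$ such that
\[
\sup_{|f|\le B}\{R(f)-R_N(f)\}\le\Xi_N,\qquad \E\,\Xi_N\le\frac{8B^2\Lambda}{\sqrt N},
\]
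where the supremum is over all Borel maps $f:\R^{d_1}\to\BB_B$.
\end{lemma}

\begin{proof}
Let $\mathcal C_1,\mathcal C_2,\ldots$ be successively finer finite partitions that generate the Borel sets. Let $\mathcal A_k$ be the algebra generated by $\mathcal C_k$, and put $\mathcal A=\bigcup_k\mathcal A_k$. Define
\[
\Delta_z(A)=\E\,\psi_z(F(A),G)-\frac1N\sum_{i=1}^N\psi_z(F_i(A),G_i).
\]
Then $|\Delta_z(A)-\Delta_z(A')|\le(\Fbar+N^{-1}\sum_iF_i)(A\triangle A')$. Under any finite measure, a Borel set can be approximated by sets in $\mathcal A$. So the supremum of $\Delta_z$ over Borel sets equals its supremum over the countable class $\mathcal A$. By Lemma~\ref{lem:representation},
\[
R(f)-R_N(f)=8B^2\int\Delta_z(f^{-1}H_z)\,\lambda(\mathrm dz)\le8B^2\int\sup_{A\in\mathcal A}\Delta_z(A)\,\lambda(\mathrm dz)=:\Xi_N .
\]
Fix $z$ and $k$. Symmetrization, followed by contraction conditionally on the data, gives
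\[
\E\max_{A\in\mathcal A_k}\Delta_z(A)\le\frac2N\,\E\max_{A\in\mathcal A_k}\sum_i\varepsilon_iF_i(A).
\]
The last sum is additive in $A$. Its maximum is attained by the union of the cells on which it is positive. Therefore
\[
\E\max_{A\in\mathcal A_k}\Delta_z(A)
\le\frac2N\sum_{C\in\mathcal C_k}\E\Big(\sum_i\varepsilon_iF_i(C)\Big)_+
=\frac1N\sum_{C\in\mathcal C_k}\E\Big|\sum_i\varepsilon_iF_i(C)\Big|
\le\frac{\Lambda}{\sqrt N}.
\]
The equality uses symmetry, and the last step uses the Cauchy--Schwarz inequality. Let $k\to\infty$ by monotone convergence, and integrate over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) For bounded $g$, the Gibbs variational formula says that $\int g\dd q-\KL(q\,\|\,\pi)\le\log\int e^g\dd\pi$, with equality for $q\propto e^g\pi$. Put $K=\KL(\pihat_N\,\|\,\pi)/(wN)$, which is finite, and write
\[
\int R\dd\pihat_N=\int(R-R_N)\dd\pihat_N+\Big\{\int(R_N-\Rhat_N)\dd\pihat_N-K\Big\}+\Big\{\int\Rhat_N\dd\pihat_N+K\Big\}.
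\]
By Lemma~\ref{lem:uniform}, the first term has expectation at most $8B^2\Lambda/\sqrt N$.

The second term is at most $(wN)^{-1}\log\int e^{wN(R_N-\Rhat_N)}\dd\pi$. By Jensen's inequality, independence and Lemma~\ref{lem:sampling} with $t=w$, its expectation is at most $a_N+32wB^4/m_N$.

The third term is the minimum over $q$ of $\int\Rhat_N\dd q+\KL(q\,\|\,\pi)/(wN)$. Since $\E\Rhat_N(\phi)\le R(\phi)+a_N$, its expectation is at most $R_{\pi,N}+a_N$. Adding the three bounds gives \eqref{eq:oracle}.

(b) The upper bound follows from (a). For the lower bound, fix a partition $C_1,\ldots,C_J$ and put $s=\sum_j\{\E F(C_j)^2\}^{1/2}$. Let $G_i$ be the point mass at $\varepsilon_iBe_1$, with the signs independent of the predictors. For each of the $2^J$ functions $h$ that equal $+1$ or $-1$ on each cell, let $f_h=Bhe_1$. For $N$ large enough that $\gamma=s/(2\sqrt N)<1$, let $f_0$ be the constant $B\sqrt{1-\gamma}\,e_2$. By \eqref{eq:moments},
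\[
\ell_i(f_h)=\frac{2B^2}d\{1-\varepsilon_iF_i(h)\},\qquad \ell_i(f_0)=\frac{B^2}d(2-\gamma).
\]
Thus $R(f_h)=R(f_0)+\gamma B^2/d$ for every $h$. Give $f_0$ prior mass $1/2$, and spread the rest evenly over the $f_h$. Then $R_{\pi,N}\le R(f_0)+(\log2)/(wN)$.

Put $V_N=N^{-1/2}\sum_j|\sum_i\varepsilon_iF_i(C_j)|$. Keeping only the best $h$, we see that the posterior odds against $f_0$ are at least
\[
2^{-J}\exp\big\{wB^2\sqrt N\,(2V_N-s/2)/d\big\}.
\]
On the event $\{V_N>s/3\}$, these odds tend to infinity uniformly. By the central limit theorem, $V_N$ converges in law to $V=\sum_j|Z_j|$, where the $Z_j$ are centered, jointly normal, and have variances $\E F(C_j)^2$. We have $\E V\ge0.79s$ and $\E V^2\le s^2$. By the Paley--Zygmund inequality,
\[
\liminf_N\Prob(V_N>s/3)\ge\Prob(V>s/3)\ge(0.79-1/3)^2>1/5 .
\]
So the expected posterior mass of the maps $f_h$ exceeds $1/5$ for large $N$. It follows that $\liminf_N\sqrt N\,\mathcal E_N\ge B^2s/(10d)$. Take the supremum over partitions.
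\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

Let $k=\lceil2N/D\rceil$, so that $2N/D\le k\le3N/D$. Cut the unit cube into $2kD$ slabs $C_{bj}^\pm$ of equal volume, indexed by $b\le D$ and $j\le k$. To generate $F$, draw a uniform block index $b$ and an independent uniform $\xi\in\{-1,1\}^k$. Let $F$ be uniform on $\bigcup_jC_{bj}^{\xi_j}$. At each point, the density of $F$ equals $2D$ with probability $1/(2D)$ and is zero otherwise. Proposition~\ref{prop:designs}(a) gives $\Lambda\le\sqrt{2D}$, and the partition into slabs attains this value.

For $\beta\in[-1,1]^{D\times k}$, let $A_\beta$ contain the initial fraction $(1\pm\beta_{bj})/2$ of each slab $C_{bj}^\pm$, and put $f_\beta=Be_1\one_{A_\beta}$. Then $f_\beta\sharp F$ is supported on $\{0,Be_1\}$, and its mass at $Be_1$ is
\[
F(A_\beta)=\frac12+\frac{\xi^\top\beta_b}{2k},\qquad \beta_b=(\beta_{bj})_{j\le k}.
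\]
Draw the entries of $\beta$ independently from the density $q(t)=\frac{15}{16}(1-t^2)_+^2$. This density is continuously differentiable and has Fisher information $10$. Let $\beta'$ be a conditionally independent copy of $\beta$ given the training data. From now on, $(b,\xi)$ refers to the new predictor $F$.

The prediction $\widetilde G$ has the same expected loss against $f_\beta\sharp F$ as against $f_{\beta'}\sharp F$. Use the triangle inequality, \eqref{eq:twopoint}, Khintchine's inequality $\E|\xi^\top v|\ge|v|/\sqrt3$, and the bound $|\beta_b-\beta'_b|\le2\sqrt k$. They give
\begin{equation}
\label{eq:replica}
4\,\E\,SW_2^2(\widetilde G,f_\beta\sharp F)\ge\frac{B^2}{2kd}\,\E|\xi^\top(\beta_b-\beta_b')|
\ge\frac{B^2}{4\sqrt3\,k^{3/2}d}\,\E|\beta_b-\beta_b'|^2 .
\end{equation}

Condition on $b$ and on $F_1,\ldots,F_N$. Let $n$ be the number of training predictors in block $b$, and let $v$ be a unit vector orthogonal to their $n$ sign vectors. Moving $\beta_b$ along $v$ does not change the training data. Put
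\[
T=-\sum_{j\le k}v_j\,\frac{q'(\beta_{bj})}{q(\beta_{bj})},\qquad\text{so that }\E T^2=10 .
\]
Integration by parts along lines parallel to $v$ gives $\E[T\mid\text{training data}]=0$ and $\E[T\,v^\top\beta_b]=1$. By conditional independence, $\E[T\,v^\top\beta_b']=0$. The Cauchy--Schwarz inequality, used as in the van Trees inequality, now gives $\E\{v^\top(\beta_b-\beta_b')\}^2\ge1/10$.

There are at least $k-n$ orthonormal choices of $v$. Without the conditioning, $\E n=N/D\le k/2$. Hence $\E|\beta_b-\beta_b'|^2\ge k/20$. By \eqref{eq:replica},
\[
\E\,SW_2^2(\widetilde G,f_\beta\sharp F)\ge\frac{B^2}{320\sqrt3\,d\sqrt k}\ge\frac{B^2\sqrt D}{960\,d\sqrt N}\ge\frac{B^2\Lambda}{1400\,d\sqrt N}.
\]
The supremum over $f_0$ is at least this average over $\beta$. \qed

\subsection{Proofs for Section~\ref{sec:examples}}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:designs}]
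(a) Choose a jointly measurable version of $p_F(x)$. Then $p_F$ is a random element of norm one in the separable space $L^1(\nu)$. For $\delta>0$, there is thus a random element $\widetilde p$ with finitely many values such that $\E\|p_F-\widetilde p\|_{L^1(\nu)}\le\delta$. Each $F(A)$ is within $\delta$ of $\int_A\widetilde p\dd\nu$ in $L^1(P)$. The latter variables form a bounded subset of a finite-dimensional space, so the design is compact. By Minkowski's integral inequality, $\{\E F(C)^2\}^{1/2}\le\int_C\{\E p_F^2\}^{1/2}\dd\nu$. Summing over a partition gives the bound on $\Lambda$.

(b) Let $\gamma$ be uniform on the unit circle, and let $K=[-1,2]^2$. Then $F(A)$ is the value of $\gamma*\one_{A\cap K}$ at the random center. These convolutions are bounded and have a common compact support. The Fourier transform of $\gamma$ is the Bessel function $J_0(|\cdot|)$, which vanishes at infinity. By Plancherel's theorem, the Fourier transforms of the convolutions have uniformly small tails in $L^2$. The Kolmogorov--Riesz criterion shows that the convolutions are relatively compact in $L^2(\R^2)$. Hence the design is compact.

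Now let $G=\delta_0$, and let $f$ equal $0$ on the $N$ observed circles and $e_1$ elsewhere. Then $R_N(f)=0$. Since $\Fbar$ has a Lebesgue density, $R(f)=1/d$. This holds for every $N$, so Lemma~\ref{lem:uniform} forces $\Lambda=\infty$.

(c) Since $\Fbar$ has no atoms, there are sets $A_1,A_2,\ldots$ with $\Fbar(A_k\triangle A_l)=1/2$ for $k\ne l$. For $h=\one_{A_k}-\one_{A_l}$, the empirical distribution $\Fhat$ satisfies
\[
\E\Fhat(h)^2=\frac{\Fbar(h^2)}m+\Big(1-\frac1m\Big)\E F(h)^2\ge\frac1{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By \eqref{eq:rho} and linear independence, $R$ is continuous and tends to infinity with $|\phi|$. So $\Phi_0$ is nonempty and compact, $R_\pi=\min R$, and $\inf_SR>R_\pi$ for $S=\{\operatorname{dist}(\phi,\Phi_0)\ge\epsilon\}$. By Theorem~\ref{thm:consistency} and Proposition~\ref{prop:fits}(b), it suffices to show that $\Rlow(S)\ge\inf_SR$.

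Take $M_k\to\infty$ and $\phi_k\in S$ with $R(\tau_{M_k}f_{\phi_k})\to\Rlow(S)$, which we may assume finite. Then $\|\tau_{M_k}f_{\phi_k}\|$ is bounded. Suppose that $|\phi_k|\to\infty$ and $\phi_k/|\phi_k|\to\phi$ along a subsequence. Then $|\tau_{M_k}f_{\phi_k}|\to\infty$ on $\{f_\phi\ne0\}$, a set of positive $\Fbar$-measure. This contradicts Fatou's lemma, so $\phi_k$ is bounded. Dominated convergence gives $\|\tau_{M_k}f_{\phi_k}-f_{\phi_k}\|\to0$, and the claim follows from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Expand the square in the quantile formula for $W_2^2$. Because the response is centered, the cross term vanishes, and
\[
R(f)=R(f_0)+\rho^2(f,f_0)\qquad\text{for all }f\in L^2(\Fbar).
\]
The support condition gives $R_\pi=R(f_0)$. Let $S=\{\phi:\Fbar(|f_\phi-f_0|\wedge1)\ge\epsilon\}$. By Theorem~\ref{thm:consistency} and Proposition~\ref{prop:fits}(c), it suffices to show that $\Rlow(S)>R(f_0)$.

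If this fails, there are $M_k\to\infty$ and $\phi_k\in S$ such that $h_k=\tau_{M_k}f_{\phi_k}$ satisfies $\rho(h_k,f_0)\to0$. By \eqref{eq:rho}, $\|h_k\|\to\|f_0\|$. By \eqref{eq:moments}, $\E|F(h_k-f_0)|^2\to0$. The linear map $h\mapsto F(h)$ is bounded from $L^2(\Fbar)$ to $L^2(P)$, and it is injective by completeness. So every weak limit point of the bounded sequence $h_k$ equals $f_0$. Weak convergence and convergence of the norms give $\|h_k-f_0\|\to0$.

Finally, $\Fbar(f_{\phi_k}\ne h_k)\le\|h_k\|^2/M_k^2\to0$. Hence $\Fbar(|f_{\phi_k}-f_0|\wedge1)\to0$, which contradicts $\phi_k\in S$.
\end{proof}

\end{document}
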